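# Wardrop Equilibration at Full Capacity in Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that routing by observed delay can attain the whole capacity region of a multihop wireless network, provided that the links are suitably scheduled. The model has Poisson sources, exponential transmission times, and an arbitrary compact set of feasible rate vectors. The scheduler is centralized, but it sees only the current lengths of the $m$ link queues. Under it, a stable Wardrop equilibrium exists exactly when the load $\rho$ is below one. The equilibrium is loop-free, its link flows are unique, and its mean backlog is at most $m\rho/(1-\rho)$. Under MaxWeight scheduling there may be no stable Wardrop equilibrium even at arbitrarily small load.

We then give a stateless, asynchronous routing algorithm which tolerates clock offsets and needs no stabilizing initial routing. It uses acknowledgments, assumed instantaneous, and slowly growing source windows. With our scheduler and any $\rho<1$, it converges almost surely to the set of exact Wardrop equilibria and carries the full offered rate. If links keep one buffer per flow, only finitely many packets are ever refused.

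**Keywords:** Wireless networks, delay adaptive routing, Wardrop equilibrium, throughput optimality, product form, universal barrier.

# 1 Introduction

We study whether nodes that merely steer packets toward the neighbor with the smallest observed delay can use all the capacity of a wireless network.

Borkar and Kumar [5], building on [11], proposed such a scheme for networks where capacity is scarce and several paths must be used at once. Its target is the Wardrop equilibrium [20], at which all used routes have equal delay and no unused route is faster. They obtain Cesaro convergence to approximate Cesaro-Wardrop equilibria, and almost sure convergence when the delays are monotone. Their delays are truncated by a time-out, and their state space is compactified to allow unstable queues. This leaves three questions. Does the equilibrium carry the traffic? Are the delays of an interfering network monotone? Can the equilibrium be learned starting from an overloaded network?

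We show that the answers depend on the scheduler, and we give one for which all three are affirmative. For Poisson traffic and exponential transmission times our results are the following.

**i)** MaxWeight scheduling of the link queues can leave no stable Wardrop equilibrium, at arbitrarily small load (Theorem 2.1).

**ii)** For every interference structure there is a centralized scheduler, using only the link queue lengths, under which the link delays are the gradient of a strictly convex function of the link flows. Wardrop routing then attains the whole capacity region. Its backlog bound does not depend on the number of flows or of interference constraints (Theorem 3.1).

**iii)** With this scheduler, source windows, and instantaneous acknowledgments, a stateless asynchronous algorithm converges almost surely to the set of exact equilibria at every load below one (Theorem 4.1). The nodes know neither the arrival rates nor the interference constraints.

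The standard way to attain capacity with adaptive routes is backpressure [17], in which neighbors compare per-destination queues. The scheme of [1] runs such comparisons on shadow queues. Bramson, D'Auria and Walton [6] attain capacity with FIFO link queues and the proportional scheduler. Their routes are fixed, and they note that backpressure remains more general in this respect. Gallager's algorithm [9] uses marginal delays and assumes a feasible starting point. Raghunathan and Kumar [15] develop [5] into a loop-free protocol on restricted sets of paths. We know of no earlier capacity guarantee under general interference for routing driven only by end-to-end time stamps.

Our scheduler is a balanced allocation in the sense of [4], [19]. Its closest relative is the store-forward allocation [4], [16], [18], which is defined when the set of feasible rates is a polytope. With $J$ facets, that allocation would give Theorem 3.1 with $J$ in place of $m$. In wireless networks $J$ can be exponentially large, and with power control the set need not be a polytope. Our convex function is the universal barrier of interior point theory [13], in its integral form [10]. It plays the part of the potential of [3].

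The convergence proof rests on an exact description of the network with windows. For every routing, overloaded or not, the delays measured by a node are proportional to the gradient of a single potential. This potential need not be convex. However, a log-concavity argument shows that all flows see nearly the same delay on each link, and this rules out spurious stationary points. Log-concavity also yields the mixing bound that lets the windows outgrow the queues.

Sections 2 to 4 state the results. Section 5 treats fixed routings, Section 6 the delay estimates, and Section 7 the flow adaptation. Section 8 completes the proof.

# 2 Wardrop equilibria

Consider a directed graph with $M$ nodes and $m$ links, and write $\ell^+$ for the end node of link $\ell$. Flow $k=1,\dots,K$ offers packets at rate $\lambda_k>0$ from an origin $o_k$ to a destination $d_k\ne o_k$.

For each destination $d$, let $\mathcal N(d)$ be the set of nodes other than $d$ that may hold packets for $d$. A node $i\in\mathcal N(d)$ has a set $L(i,d)$ of permitted outgoing links, which end in $\mathcal N(d)\cup\{d\}$. The set $\mathcal N(d)$ contains the origins of the flows to $d$, and each of its nodes lies on a permitted walk from such an origin to $d$. Cycles are allowed.

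A *routing* $q$ gives each pair $(i,d)$ a probability vector $q^{id}$ on $L(i,d)$, such that a packet started anywhere in $\mathcal N(d)$ reaches $d$ almost surely. It is stateless, in that forwarding depends only on the destination. Let $u_{k\ell}$ be $\lambda_k$ times the expected number of traversals of $\ell$ by a packet of flow $k$. Then $f(q)=\sum_k u_k$ is the vector of offered link flows.

For link lengths $p\in\mathbb R_+^m$, let $V_i^d(p)$ be the expected length of the walk from $i$ to $d$ under $q$. Let $\operatorname{dist}_i^d(p)$ be the length of a shortest permitted path.

Interference is described by a compact set $S\subset\mathbb R_+^m$ of rate vectors that the links can use simultaneously. We assume $c_\ell:=\max_{s\in S}s_\ell>0$ for all $\ell$. Let $C$ be the set of nonnegative vectors dominated by a point of $\operatorname{conv}S$, and put

$$h(p)=\max_{s\in S}\langle p,s\rangle,\qquad p\in\mathbb R_+^m .$$

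The function $h$ is convex and homogeneous, and $h(p)\ge c_\ell p_\ell$. A vector $f\ge0$ lies in $C$ if and only if $\langle f,p\rangle\le h(p)$ for all $p\ge 0$.

Let $F$ be the closed polyhedron of link flow vectors of all multicommodity flows that carry the rates $\lambda_k$ over permitted links. The *load* is $\rho=\min\{r:F\cap rC\ne\emptyset\}$. No policy can carry the traffic if $\rho>1$. By the definition of $\rho$,

$$\Lambda(p):=\min_{f\in F}\langle f,p\rangle=\sum_k\lambda_k\operatorname{dist}_{o_k}^{d_k}(p)\le\rho\,h(p). \tag{1}$$

Call $q$ *stable* if the queueing network is positive recurrent under it. Let $\Delta_\ell^d$ be the stationary mean time from the moment a packet for $d$ joins link $\ell$ until it is delivered. As in [5], the delay of an unused option is the limit as its flow decreases to zero.

**Definition.** A stable routing $q$ is a *Wardrop equilibrium* if $q_\ell^{id}>0$ implies $\Delta_\ell^d=\min_{\ell'\in L(i,d)}\Delta_{\ell'}^d$.

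The MaxWeight scheduler uses a vector $s\in S$ maximizing $\langle Q,s\rangle$, where $Q$ is the vector of link queue lengths. In the following example it never idles the shared channel, and yet Wardrop routing fails.

**Theorem 2.1.** *For every integer $A\ge8$ there is a network with Poisson sources, exponential transmission times, FIFO links and load at most $1/A$ that has no Wardrop equilibrium under MaxWeight.*

**Proof:** Take $4A$ sources, each of rate $1/(4A)$, with a common destination. Source $k$ has two routes. The first is a private wire followed by a common radio link $a$ of rate $1$. The second is a private radio link $b_k$ of rate $A$ followed by a chain of $A(2A+65)$ wires. Wires have rate $A$ and do not interfere. Only one radio link can be active at a time. Using only second routes gives load $1/A$.

Fix a stable routing. By Burke's theorem [12], the radio links have independent Poisson inputs, of rates $f_a$ and $f_{b_k}\le 1/(4A)$. All sources therefore see the same mean delay at $a$. A private wire has mean delay at most $1$, and the chain has mean delay at least $2A+65$.

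Suppose $f_a<3/4$. The radio channel is then a work-conserving queue with utilization at most $7/8$ and mean workload at most $7$. A packet joining $a$ leaves before the channel next empties, which takes mean time at most $(7+1)\cdot 8=64$. So first routes are strictly faster.

Suppose $f_a\ge3/4$, and let $T$ be the sojourn time of a packet at a used link $b_k$. Just before the packet leaves, $AQ_{b_k}\ge Q_a$, and $Q_{b_k}$ counts this packet and those that arrived after it. Poisson arrivals see time averages, and $a$ is served at rate at most $1$. Optional stopping therefore gives

$$A(1+f_{b_k}ET)\ge EQ_a+(f_a-1)ET .$$

Hence $ET\ge2(EQ_a-A)$, and the second route has mean delay at least $2EQ_a+65$. By Little's law the first route has mean delay at most $1+\frac43EQ_a$.

In both cases an equilibrium uses no second route. Then $f_a=1$, which contradicts stability. □

# 3 The model of the system

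We assume the following.

**(A1)** The flows are independent Poisson processes. Every transmission requires an independent exponential amount of service with mean one.

**(A2)** Each link has either one *common* FIFO buffer, or one FIFO buffer *per flow*. In the second case the link divides its rate among its buffers in proportion to their occupancies.

**(A3)** The scheduler observes the link queue lengths $Q$, and can use any rate vector in $\operatorname{conv}S$ by time sharing.

Write $p^Q=\prod_\ell p_\ell^{Q_\ell}$ and $|Q|=\sum_\ell Q_\ell$. All integrals in $p$ are over $\mathbb R_+^m$. For almost every $p$, the gradient $\nabla h(p)$ is the unique element of $S$ of maximum weight $\langle p,s\rangle$. The *barrier scheduler* uses the rates

$$\sigma(Q)=\int\nabla h(p)\,\nu_Q(dp),\qquad \nu_Q(dp)=\frac{p^Qe^{-h(p)}\,dp}{I(Q)},\qquad I(Q)=\int p^Qe^{-h(p)}dp .$$

Thus it time-shares among maximum weight schedules for random weights drawn from $\nu_Q$. It uses no arrival rates, routes or memory. If the links do not interfere, it runs each of them at full rate. Define

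$$\Psi(f)=\log\int e^{\langle f,p\rangle-h(p)}\,dp .$$

**Theorem 3.1.** *Under (A1)–(A3) and the barrier scheduler, a Wardrop equilibrium exists if and only if $\rho<1$. In that case:*

**(i)** *All equilibria have the same link flows $f^\ast$, the unique minimizer of $\Psi$ on $F$. Their mean link delays are $D^\ast=\nabla\Psi(f^\ast)$.*

**(ii)** *At an equilibrium no packet visits a node twice.*

**(iii)** *At an equilibrium the mean number of packets in the network is*

$$N^\ast=\langle f^\ast,D^\ast\rangle\le\frac{m\rho}{1-\rho}.$$

As a function of $m$ and $\rho$, the bound is the best possible. On $m$ non-interfering unit-rate links, each with its own flow of rate $\rho$, no policy that is ignorant of the service requirements does better. A planner who knew the rates $\lambda_k$ could reach the same bound by fixed routing and fixed time sharing. Here the rates are unknown and the routes are chosen selfishly.

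# 4 The distributed asynchronous adaptive algorithm

For the adaptive scheme we add one assumption.

**(A4)** On delivery of a packet, the destination sends a time-stamped acknowledgment to the nodes on its walk. We neglect the transit time and bandwidth of acknowledgments. The clocks of the nodes differ by unknown constants.

Node $i$ divides time into periods. Their endpoints are deterministic, and the $r$-th period has length between $r^3/\kappa$ and $\kappa r^3$ for some constant $\kappa$. The periods of different nodes need not be aligned. The network starts empty, with uniform routing probabilities. The algorithm has three parts.

**Windows.** During its $r$-th period, an origin refuses a new packet of flow $k$ if $W_k$ packets of that flow are unacknowledged, where

$$W_k=\begin{cases}2+\lfloor\sqrt{\log r}\rfloor&\text{with common buffers,}\\ 2+\lfloor\log^2r\rfloor&\text{with per-flow buffers.}\end{cases}$$

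**Delay estimation.** Consider the packets for $d$ that node $i$ placed on $\ell\in L(i,d)$ during the period and that were acknowledged before its end. For each one, the node subtracts its own clock reading at placement from the time stamp of the acknowledgment. Let $\hat\Delta_\ell^d$ be the average of these differences.

**Flow adaptation.** Let $\epsilon_r=1/\log(r+2)$. At the end of period $r$, node $i$ sets, for each $d$,

$$q^{id}\leftarrow\Gamma_r\big(q^{id}-r^{-2/3}\hat\Delta^d\big). \tag{2}$$

Here $\Gamma_r$ is the Euclidean projection onto the probability vectors whose entries are at least $\epsilon_r/|L(i,d)|$. If some permitted link has no sample, $q^{id}$ is left unchanged.

The probing floor and the cancellation of clock offsets follow [5], [11]. An offset adds the same constant to every entry of $\hat\Delta^d$, and $\Gamma_r$ ignores such constants. We therefore take the offsets to be zero from now on.

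**Theorem 4.1.** *Assume (A1)–(A4) and $\rho<1$, and use the barrier scheduler. Then almost surely:*

**(i)** *The routing converges to the set of Wardrop equilibria of Theorem 3.1.*

**(ii)** *The long-run throughput of flow $k$ is $\lambda_k$, and the average delay of its admitted packets tends to $\operatorname{dist}_{o_k}^{d_k}(D^\ast)$. The long-run link flows are $f^\ast$, and the time average of $|Q|$ tends to $N^\ast$. The fraction of packets that visit some node twice tends to zero.*

**(iii)** *With per-flow buffers, only finitely many packets are refused.*

# 5 Convergence analysis: Preliminaries

In this section the routing $q$ and the windows $W=(W_k)$ are fixed. The windows may be infinite. We write $1_\ell$ for a unit vector.

## 5.1 The stationary law

**Lemma 5.1.**

**(i)** *If $Q_\ell\ge1$, then $\sigma_\ell(Q)=Q_\ell I(Q-1_\ell)/I(Q)$.*

**(ii)** *Under $\nu_Q$, $h(p)$ has the gamma law with shape $|Q|+m$ and scale one.*

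**(iii)** $1/c_\ell\le I(Q+1_\ell)/I(Q)=\int p_\ell\,d\nu_Q\le(|Q|+m)/c_\ell$.

**Proof:** Part (i) is integration by parts in $p_\ell$. For (ii), homogeneity shows that the integral of $p^Q$ over $\{h\le t\}$ is proportional to $t^{|Q|+m}$. The upper bound in (iii) follows from (ii) and $c_\ell p_\ell\le h(p)$. The lower bound follows from (i) and $\sigma_\ell\le c_\ell$. □

Let $e_w(z)=\sum_{n\le w}z^n/n!$, with $e_\infty=\exp$. Put

$$z_k=\langle u_k,p\rangle,\qquad a_k=\frac{e_{W_k-1}(z_k)}{e_{W_k}(z_k)},\qquad G=\int e^{-h(p)}\prod_ke_{W_k}(z_k)\,dp,\qquad\Psi_W(q)=\log G .$$

When $G<\infty$, let $\mu$ be the law of $p$ with density $G^{-1}e^{-h}\prod_ke_{W_k}(z_k)$. Let $\bar D=E_\mu p$.

**Lemma 5.2.** *The network is positive recurrent if and only if $G<\infty$. In stationarity, a packet of flow $k$ is admitted with probability $E_\mu a_k$. Given its walk, its mean sojourn at each visit to link $\ell$ is*

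$$D_\ell^k=E_\mu[p_\ell a_k]/E_\mu a_k .$$

*The mean backlog $N=E|Q|$ satisfies*

$$N=\sum_kE_\mu[a_kz_k]\le\langle f(q),\bar D\rangle,\qquad h(\bar D)\le E_\mu h(p)=N+m. \tag{3}$$

**Proof:** We use the standard balance argument [12], [19]. Draw the whole walk of a packet on admission. The *class* of a packet consists of its flow, its walk, and its position on the walk. The *weight* $\phi$ of the class is $\lambda_k$ times the probability of the walk. The weights of the classes of flow $k$ located at $\ell$ sum to $u_{k\ell}$.

A state $x$ lists the classes in each buffer in order. If buffer $b$ holds $n_b$ packets, put

$$\tilde\pi(x)=\frac{I(Q)}{\prod_bn_b!}\prod_{\text{packets}}\phi .$$

By Lemma 5.1(i), a nonempty buffer $b$ of link $\ell$ is served at rate $r_b=n_bI(Q-1_\ell)/I(Q)$. So deleting a packet of weight $\phi$ from $b$ multiplies $\tilde\pi$ by $r_b/\phi$. Every transition therefore has flux $\phi\,\tilde\pi(y)$, where $\phi$ is the weight of the moving packet and $y$ is the state with that packet left out.

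Fix $x$. For each nonempty buffer $b$, exactly one transition into $x$ brings the last packet of $b$, and its flux is $r_b\tilde\pi(x)$. For each flow $k$ whose window is not full, deliveries lead into $x$ with total flux $\lambda_k\tilde\pi(x)$. These fluxes add up to the flux out of $x$. Hence $\tilde\pi$ is invariant.

Summing over the orders within the buffers, the class counts $(n_c)$ receive mass

$$\int e^{-h(p)}\prod_c\frac{(\phi_c\,p_{\ell(c)})^{n_c}}{n_c!}\,dp , \tag{4}$$

where $\ell(c)$ is the link of class $c$. The total mass is $G$.

Every state leads to the empty state. So if $G<\infty$, the chain is ergodic with law $\tilde\pi/G$. This covers all finite windows, and it follows that the chain without windows is also irreducible. That chain cannot be positive recurrent when $G=\infty$.

By (4), the stationary counts can be generated by drawing $p$ from $\mu$ and then drawing independent Poisson counts, conditioned on the windows. Flow $k$ is thus admitted with probability $E_\mu a_k$. A class $c$ of this flow has mean count $\phi_cE_\mu[p_{\ell(c)}a_k]$ and throughput $\phi_cE_\mu a_k$. Little's law gives $D_\ell^k$, and summing the counts gives $N$.

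Finally, (4) shows that the law of $p$ given $Q$ is $\nu_Q$. Lemma 5.1(ii) and Jensen's inequality complete (3). □

## 5.2 Existence and uniqueness of the equilibrium

**Proof of Theorem 3.1:** Without windows, $G=e^{\Psi(f(q))}$, and every flow sees the link delays $D(f)=E_\mu p=\nabla\Psi(f)$.

The function $\Psi$ is finite on the open set

$$\Omega=\{f:\langle f,p\rangle<h(p)\text{ for all nonzero }p\ge0\}.$$

It is infinite elsewhere. Indeed, if $\langle f,p_0\rangle\ge h(p_0)$ for a nonzero $p_0\ge0$, the integrand is bounded below on the tube $\mathbb R_+p_0+[0,1]^m$. The set $F$ meets $\Omega$ exactly when $\rho<1$, so no routing is stable otherwise.

Let $\rho<1$. On $\Omega$, the function $\Psi$ is smooth, and its Hessian is the covariance matrix of $p$, which is positive definite. By Fatou's lemma its sublevel sets in $F$ are closed. They lie in $C$, so they are compact. Thus $\Psi$ has a unique minimizer $f^\ast$ on $F$. Among the points of $F\cap\Omega$ it is characterized by

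$$\langle f,D(f)\rangle=\Lambda(D(f)). \tag{5}$$

Call $\ell\in L(i,d)$ *tight* if $D_\ell^\ast+\operatorname{dist}_{\ell^+}^d(D^\ast)=\operatorname{dist}_i^d(D^\ast)$. Since $D^\ast>0$, the tight links for $d$ contain no cycle.

By (5), any multicommodity flow that realizes $f^\ast$ uses only tight links. Let each node split its packets for $d$ in the proportions of such a flow, and let it choose any tight link if it carries no flow for $d$. This routing has link flows $f^\ast$. Any routing that has link flows $f^\ast$ and uses only tight links is a Wardrop equilibrium.

Conversely, let $q$ be an equilibrium, with $f=f(q)$ and $D=D(f)$. Then $V_i^d(D)=\min_\ell\big(D_\ell+V_{\ell^+}^d(D)\big)$, so $V_i^d(D)=\operatorname{dist}_i^d(D)$. This gives (5). Hence $f=f^\ast$, and $q$ uses only tight links. This proves (i) and (ii).

Finally, by (5), (1) and (3),

$$N^\ast=\Lambda(D^\ast)\le\rho\,h(D^\ast)\le\rho(N^\ast+m).\qquad\square$$

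From now on $\rho<1$, and we write $\Psi^\ast=\Psi(f^\ast)$.

## 5.3 The effect of windows

Let the windows be finite and at least $2$, and let $q$ be positive on all permitted links. Write $\underline W=\min_kW_k$. Let $y_{ki}$ be the expected number of visits to $i$ by a packet of flow $k$. Packets for $d$ pass through $i$ at the rate

$$\alpha_{id}=\sum_{k:\,d_k=d}\lambda_ky_{ki}E_\mu a_k .$$

By Lemma 5.2, for $\ell\in L(i,d)$,

$$\Delta_\ell^d=\frac1{\alpha_{id}}\sum_{k:\,d_k=d}\lambda_ky_{ki}\,E_\mu a_k\,\big(D_\ell^k+V_{\ell^+}^d(D^k)\big). \tag{6}$$

**Lemma 5.3.** *The derivative of $\Psi_W$ when $q^{id}$ moves in a direction $v$ with $\sum_\ell v_\ell=0$ is $\alpha_{id}\langle\Delta^d,v\rangle$.*

**Proof:** We have $z_k=\lambda_kV_{o_k}^{d_k}(p)$. If $d_k=d$, differentiating the linear equations for $V^d$ gives

$$\partial_vz_k=\lambda_ky_{ki}\sum_\ell v_\ell\big(p_\ell+V_{\ell^+}^d(p)\big).$$

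Also $\partial_v\Psi_W=\sum_kE_\mu[a_k\partial_vz_k]$. Since $V^d(p)$ is linear in $p$, the claim follows from (6). □

Different flows may see different delays on the same link. The next lemma bounds the discrepancy however overloaded the routing is. We use two standard facts. Marginals of log-concave functions are log-concave [14]. A random variable with a log-concave density on $\mathbb R_+$ has standard deviation at most its mean [2].

**Lemma 5.4.** $|D_\ell^k-\bar D_\ell|\le\bar D_\ell/\sqrt{\underline W-1}$.

**Proof:** Write $w=W_k$, $a=(\log e_w)'$ and $t_n=z^n/n!$. Direct expansion gives

$$-a'e_w^2=e_{w-1}^2-e_{w-2}e_w=\frac1w\sum_{n=0}^{w-1}(w-n)\,t_nt_{w-1}.$$

For each of the $w-n$ indices $i$ with $n\le i\le w-1$, we have $t_nt_{w-1}\le t_it_{w-1+n-i}$. So the last sum is at most $e_{w-1}^2$, and

$$0\le-a'\le a^2/w. \tag{7}$$

In particular, $\mu$ is log-concave. The density of $z_k$ under $\mu$ has the form $\varrho=g\,e_w$, with $g$ positive and log-concave on $(0,\infty)$.

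We now use the variance argument of Brascamp and Lieb [7]. Both $a$ and $(\log g)'$ are nonincreasing, so their covariance is nonnegative. Also $a(0)-Ea\ge0$. Integrating by parts,

$$\operatorname{Var}a\le E\big[(a-Ea)(\log\varrho)'\big]=\int_0^\infty(a-Ea)\varrho'\,dz\le E[-a']\le\frac{Ea^2}{w}.$$

Hence $\operatorname{Var}a_k\le(E_\mu a_k)^2/(w-1)$. Moreover $\operatorname{Var}p_\ell\le\bar D_\ell^2$. Now apply the Cauchy-Schwarz inequality to $D_\ell^k-\bar D_\ell=\operatorname{Cov}(p_\ell,a_k)/E_\mu a_k$. □

**Lemma 5.5.** *For each $A$ there are $\theta>1$ and $C_A$ such that, if $\Psi_W(q)\le A$ and $\underline W$ is large enough, then $f=f(q)$ satisfies*

$$\Psi(f)\le A+1,\qquad0\le\Psi(f)-\Psi_W(q)\le C_A\theta^{-\underline W},\qquad P(|Q|\ge n)\le C_A\theta^{-n},$$

*where $P$ is the stationary law. Uniformly under this hypothesis, as $\underline W\to\infty$,*

$$\bar D-D(f)\to0,\qquad N-\langle f,D(f)\rangle\to0,\qquad E_\mu a_k\to1 .$$

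**Proof:** The inequality $G\ge\int e^{-h}(1+\langle f,p\rangle)\,dp$ bounds $f$, and hence all the $u_k$. Along any sequence with $\underline W\to\infty$ and convergent $u_k$, Fatou's lemma shows that the limiting flow has $\Psi\le A$. Since $\Psi$ is continuous on the open set $\Omega$, we get $\Psi(f)\le A+1$ for large $\underline W$.

So $f$ lies in a fixed compact subset of $\Omega$, on which $\Psi(\theta f)$ is bounded for some $\theta>1$. Without windows, $E\theta^{|Q|}=e^{\Psi(\theta f)-\Psi(f)}$ and $E|p|^2$ are therefore bounded.

By (4), the joint law of the counts and $p$ with windows is the law without windows, conditioned on no window being exceeded. This event has probability $e^{\Psi_W(q)-\Psi(f)}=1-O(\theta^{-\underline W})$. All the claims follow. □

## 5.4 Absence of spurious stationary points

Let $\beta(q)$ be the maximum, over all pairs $(i,d)$, of the total probability that $q^{id}$ gives to links that are not tight.

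**Lemma 5.6.** *Consider a sequence of pairs $(q,W)$ with $\underline W\to\infty$. Suppose that for all $(i,d)$ and all $\ell\in L(i,d)$,*

$$\langle q^{id},\Delta^d\rangle\le\Delta_\ell^d+o(1)\Big(1+\max_{\ell'\in L(i,d)}\Delta_{\ell'}^d\Big). \tag{8}$$

*Then $\Psi_W(q)\to\Psi^\ast$ and $\beta(q)\to0$.*

**Proof:** Let $H$ be the maximum of $\bar D_\ell+V_{\ell^+}^d(\bar D)$ over all $d$ and all links permitted for $d$. By Lemma 5.1(iii), $\bar D_\ell\ge1/c_\ell$, so $H$ is bounded away from zero.

By (6) and Lemma 5.4, $\Delta_\ell^d=(1+o(1))\big(\bar D_\ell+V_{\ell^+}^d(\bar D)\big)$. So (8) gives $V_i^d(\bar D)\le\bar D_\ell+V_{\ell^+}^d(\bar D)+o(H)$. Summing along a shortest path,

$$V_i^d(\bar D)\le\operatorname{dist}_i^d(\bar D)+o(H). \tag{9}$$

This implies $H\le M\max_\ell\bar D_\ell+o(H)$, and so $H=O(h(\bar D))$. With $f=f(q)$, relations (3), (9) and (1) now give

$$N\le\langle f,\bar D\rangle\le\Lambda(\bar D)+o(h(\bar D))\le(\rho+o(1))(N+m). \tag{10}$$

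Since $\rho<1$, the backlog $N$ is bounded. Hence $E_\mu h$, $H$ and $f$ are bounded as well.

By Markov's inequality there is a constant $H_0$ with $\mu(h\le H_0)\ge1/2$. Thus $G\le2\int_{h\le H_0}e^{\langle f,p\rangle}dp$ is bounded, and Lemma 5.5 applies. By (10), every limit point of $f$ satisfies (5). So $f\to f^\ast$, $\bar D\to D^\ast$ and $\Psi_W(q)\to\Psi^\ast$.

Finally,

$$V_i^d(\bar D)\ge\sum_\ell q_\ell^{id}\big(\bar D_\ell+\operatorname{dist}_{\ell^+}^d(\bar D)\big).$$

Together with (9), this forces $\beta(q)\to0$. □

# 6 The analysis of delay estimation

Number the updates of all nodes $j=1,2,\dots$ in order of time, breaking ties arbitrarily. *Stage $j$* is the interval between updates $j-1$ and $j$. During it the parameters are fixed, and we denote them by $(q_j,W^{(j)})$.

At update $j$, every node's counter is of order $j$ and the time is of order $j^4$. Stage $j$ has length $O(j^3)$. There is a constant $B$ with the following properties.

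- Each period consists of at most $B$ stages.
- Any $B$ consecutive updates include one by every node.
- Any $B$ consecutive stages near $j$ include one of length at least a constant times $j^3$.

We write "polylog" for a deterministic bound $(\log j)^{O(1)}$, whose constants may depend on the network, the rates and $\kappa$. Bounds written $j^{o(1)}$ are also deterministic. In stage $j$ the windows are at most polylog, and all permitted routing probabilities are at least $1/\text{polylog}$.

**Lemma 6.1.** *Uniformly over such parameters, $\alpha_{id}$ and all nonzero $u_{k\ell}$ lie between $1/\mathrm{polylog}$ and $\mathrm{polylog}$. The quantities $\Psi_W$ and $\Delta_\ell^d$, the first two derivatives of $\Psi_W$ in $q$, and the first derivatives of $\Delta_\ell^d$ in $q$ are at most polylog in absolute value.*

**Proof:** Any permitted path is followed with probability at least $1/\text{polylog}$. So the nonzero expected visit counts lie between $1/\text{polylog}$ and polylog. It follows that $z_k$, $V_i^d(p)$ and their first two derivatives in $q$ are at most $\text{polylog}\cdot h(p)$.

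By Lemma 5.1(ii), each fixed moment of $h(p)$ under $\mu$ is at most polylog. We also have $0\le a_k\le1$ and $|a_k'|\le1$, by (7). Moreover $a_k\ge W_k/(W_k+z_k)$, so $E_\mu a_k\ge1/\text{polylog}$.

Differentiating under the integral signs now gives the bounds on the derivatives. The bound on $\Psi_W$ follows from

$$I(0)\le G\le\int e^{-h}(1+\text{polylog}\cdot h)^{\sum_kW_k}\,dp.\qquad\square$$

In the next two lemmas, the state records only the flow of each packet in each buffer. Its stationary law is denoted by $\pi$.

**Lemma 6.2.** *There is $\tau=j^{o(1)}$ such that the following hold under the parameters of stage $j$, from any initial state. The law of the state at time $\tau$ is within $j^{-10}$ of $\pi$ in total variation. A given packet is delivered within time $\tau$, except with probability $j^{-20}$.*

**Proof:** By Lemma 5.1, every nonempty buffer is served at rate at least $1/\text{polylog}$. At most polylog packets are ahead of a given packet. So from any state, that packet is delivered within polylog time with probability at least $1/\text{polylog}$. Its delay therefore has an exponential tail on a polylog scale, which proves the second claim.

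For the first claim, note that the total transition rate is bounded by a constant.

*Common buffers.* There are $O(\sqrt{\log j})$ packets. The network can be emptied by $O(\sqrt{\log j})$ transitions, each of which moves a head packet one hop closer to its destination. Each has rate at least $1/\text{polylog}$. So from every state the network is empty at time $1$ with probability at least

$$\exp\big(-O(\sqrt{\log j}\,\log\log j)\big)=j^{-o(1)}.$$

Doeblin's argument gives the claim.

*Per-flow buffers.* The state is the vector $n$ of occupancies of the buffers $b=(k,\ell)$ with $u_b>0$. The state space $\mathcal X$ has polylog size, and it is closed under decreasing coordinates. By (4),

$$\pi(n)=G^{-1}I(Q)\prod_b u_b^{n_b}/n_b!\,.$$

Write $x\approx y$ if $x/y$ lies between $1/\text{polylog}$ and polylog. Lemma 5.1(iii) gives $\pi(n+1_b)\approx\pi(n)$. For real $n$ in the convex hull of $\mathcal X$, define

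$$R(n)=G^{-1}\int e^{-h(p)}\prod_b\Big(\frac{e\,u_b\,p_{\ell(b)}}{n_b}\Big)^{n_b}dp .$$

The integrand is jointly log-concave in $(n,p)$, so $R$ is log-concave [14]. By Stirling's formula, $R\approx\pi$ on $\mathcal X$.

Replacing $\lfloor n_b\rfloor$ by $n_b$ multiplies the $b$-th factor by at most $\text{polylog}\cdot(1+h(p))$. Lemma 5.1(ii) then gives $R(n)\le\text{polylog}\cdot R(\lfloor n\rfloor)$.

Take $n,n'\in\mathcal X$. Choose polylog many points along the segment between them, with consecutive points differing by at most one in each coordinate, and round them down. Join consecutive rounded points by unit steps, first decreasing coordinates and then increasing them. By log-concavity, this produces a lattice path in $\mathcal X$ on which

$$\pi\ge\min\big(\pi(n),\pi(n')\big)/\text{polylog}.$$

The two ends of each unit step are joined by at most $M$ transitions of the chain, which carry the extra packet to its destination. These transitions have rates at least $1/\text{polylog}$, and pass through states of comparable probability.

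Let $\mathcal E(g)=\frac12\sum_{x,y}\pi(x)r(x,y)(g(x)-g(y))^2$, where $r(x,y)$ are the transition rates. As in the path method of [8], the Cauchy-Schwarz inequality along the path gives

$$\pi(n)\pi(n')\big(g(n)-g(n')\big)^2\le\text{polylog}\cdot\mathcal E(g).$$

Summing over the polylog many pairs yields $\operatorname{Var}_\pi g\le\text{polylog}\cdot\mathcal E(g)$.

The semigroup satisfies $\frac d{dt}\operatorname{Var}_\pi(P_tg)=-2\mathcal E(P_tg)$, with or without reversibility. So the total variation distance at time $t$ is at most $(\min\pi)^{-1/2}e^{-t/\text{polylog}}$. Since $\pi(n+1_b)\approx\pi(n)$, we have $\log(1/\min\pi)\le\text{polylog}$, and the claim follows. □

The *remaining delay* of a packet is the time until its delivery.

**Lemma 6.3.** *Almost surely, for all large $j$, each of the following totals over stage $j$ is within $j^{7/3+o(1)}$ of the length of the stage times its stationary rate under $(q_j,W^{(j)})$:*

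- *the number of packets of a given flow that are admitted, or that join a given link;*
- *the sum of the remaining delays of those packets;*
- *the integral of $|Q|$.*

*Consequently, each estimate $\hat\Delta_\ell^d$ used at update $j$ is within $j^{-2/3+o(1)}$ of a convex combination of the values of $\Delta_\ell^d$ in the stages of the period just ended.*

**Proof:** The tail bound on delays in Lemma 6.2 uses only lower bounds on rates, so it also holds across updates. By the Borel-Cantelli lemma, two things hold for all large $j$. Every packet present in stage $j$ is delivered within time $\tau$, and no unit interval of the stage contains more than $\log j$ transitions.

We may therefore truncate remaining delays at $\tau$. We may also discard the first and last $\tau+1$ time units of the stage, at a cost of $j^{o(1)}$. Truncation changes the stationary rates by $O(j^{-10})$.

Condition on the past at the start of the stage. Let $Y_t$ be the contribution of the $t$-th remaining unit interval, minus its stationary mean. It is determined by the evolution up to time $t+1+\tau$, and $EY_t^2\le j^{o(1)}$. By Lemma 6.2, its conditional mean given the past at time $t-\tau$ is at most $j^{-10+o(1)}$ in absolute value. There are $O(j^3)$ terms, so

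$$E\Big(\sum_tY_t\Big)^2\le j^{3+o(1)}.$$

By Chebyshev's inequality, the sum exceeds $j^{7/3}$ in absolute value with probability at most $j^{-5/3+o(1)}$. This is summable, which proves the first claim.

By Lemma 6.1, a whole period then provides at least $j^{3-o(1)}$ samples on each permitted link. Only $j^{o(1)}$ of them are still unacknowledged at its end. Dividing the sum of the delays by the number of samples gives the second claim. □

# 7 The analysis of flow adaptation

Fix a sample point at which Lemma 6.3 holds, and consider large $j$. Put $U_j=\Psi_{W^{(j)}}(q_j)$.

Suppose update $j$ is made by node $i$ with step size $\eta$, which is of order $j^{-2/3}$. Let $v_j^d=(q_j^{id}-q_{j+1}^{id})/\eta$, and let $v_j$ be the concatenation of these vectors over $d$. The floors decrease, so $q_j^{id}$ belongs to the set onto which (2) projects. Hence $|v_j^d|\le|\hat\Delta^d|\le j^{o(1)}$. For every $y$ in that set, the projection satisfies

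$$\langle\hat\Delta^d-v_j^d,\;y-q_{j+1}^{id}\rangle\ge0. \tag{11}$$

Call the update *regular* if the windows were the same in all stages of the period that it ends. Among the first $J$ updates, only $O(\log^2J)$ are irregular or change a window.

During a period the routing moves by at most $j^{-2/3+o(1)}$. So Lemmas 6.1 and 6.3 show that at a regular update

$$|\hat\Delta^d-\Delta^d(q_j,W^{(j)})|\le j^{-2/3+o(1)}. \tag{12}$$

Taking $y=q_j^{id}$ in (11) gives $\langle\hat\Delta^d,v_j^d\rangle\ge|v_j^d|^2$. By Lemmas 5.3 and 6.1 and Taylor's formula,

$$U_{j+1}\le U_j-\mathbf 1\{j\text{ regular}\}\,j^{-2/3-o(1)}|v_j|^2+\xi_j+\omega_j. \tag{13}$$

Here $\xi_j=j^{-4/3+o(1)}$ at regular updates and $\xi_j=j^{-2/3+o(1)}$ at irregular ones. Thus $\sum_j\xi_j<\infty$. The last term is

$$\omega_j=\Psi_{W^{(j+1)}}(q_{j+1})-\Psi_{W^{(j)}}(q_{j+1}).$$

It is nonnegative and at most polylog, and it vanishes unless a window changes.

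**Lemma 7.1.** *Along a subsequence, $U_j\to\Psi^\ast$ and $\beta(q_j)\to0$.*

**Proof:** Sum (13) over $J\le j\le2J$. The values $U_j$ and the sum of the $\omega_j$ are at most polylog in absolute value. Therefore

$$\sum_{\substack{J\le j\le2J\\ j\text{ regular}}}|v_j|^2\le J^{2/3+o(1)} .$$

Divide this range into blocks of $B$ updates. All but polylog many blocks consist of regular updates and contain no window change. In one such block, every update has $|v_j|^2\le J^{-1/3+o(1)}$.

Every node updates in this block, and by Lemma 6.1 the stationary delays change by $o(1)$ within it. For a given link $\ell$, apply (11) and (12) with $y$ equal to $(1-\epsilon_r)1_\ell$ plus $\epsilon_r$ times the uniform vector. This gives (8) for the parameters at the start of the block. Let $J\to\infty$ and apply Lemma 5.6. □

**Lemma 7.2.** *$U_j\to\Psi^\ast$, $f(q_j)\to f^\ast$, and $D^k\to D^\ast$ for every flow $k$.*

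**Proof:** Apply Lemma 5.5 with $A=\Psi^\ast+1$. For large $j$, all windows are within a factor of two of each other. Suppose that update $j$ raises a window from the value $w$, and that $\Psi_{W^{(j)}}(q_{j+1})\le A$. Then

$$\omega_j\le\Psi(f(q_{j+1}))-\Psi_{W^{(j)}}(q_{j+1})\le C_A\theta^{-w/2}.$$

Each window passes through each value at most once, so these bounds are summable.

Fix $\delta<1/2$. By Lemma 7.1, we can choose $j_0$ with $U_{j_0}\le\Psi^\ast+\delta$, so large that the later $\xi_j$ and the later bounds on $\omega_j$ sum to less than $\delta$. Induction in (13) gives $U_j\le\Psi^\ast+2\delta$ for all $j\ge j_0$. Thus $\limsup_jU_j\le\Psi^\ast$.

By Lemma 5.5, $\Psi(f(q_j))-U_j\to0$. Since $\Psi\ge\Psi^\ast$ on $F$, both terms tend to $\Psi^\ast$. Compactness of the sublevel sets and uniqueness of the minimizer give $f(q_j)\to f^\ast$. Lemmas 5.4 and 5.5 then give $D^k\to D^\ast$. □

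# 8 Avoidance of non-Wardrop routes and of refusals

Convergence of the flows says nothing about nodes whose traffic vanishes. The next lemma covers these nodes too.

**Lemma 8.1.** *$\beta(q_j)\to0$.*

**Proof:** Let $\gamma>0$ be the least value of $D_\ell^\ast+\operatorname{dist}_{\ell^+}^d(D^\ast)-\operatorname{dist}_i^d(D^\ast)$ over links that are not tight. If there are no such links, there is nothing to prove.

If $\beta(q)\le\delta\le1/(2M)$, a packet makes at most $2M$ hops on average. Hence $V_i^d(D^\ast)\le\operatorname{dist}_i^d(D^\ast)+O(\delta)$.

Fix $\delta$ small enough. By (6) and Lemma 7.2, the following holds in every late stage with $\beta(q_j)\le\delta$:

$$\Delta_\ell^d\le\operatorname{dist}_i^d(D^\ast)+\gamma/3\ \text{ if }\ell\text{ is tight},\qquad\Delta_\ell^d\ge\operatorname{dist}_i^d(D^\ast)+2\gamma/3\ \text{ otherwise}.$$

Suppose $\beta\le\delta$ throughout a late period. By Lemma 6.3, every tight link of the node then has a smaller estimate than every other link.

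The update (2) has the form

$$q_\ell\leftarrow\max\big(\text{floor},\;q_\ell-\eta\hat\Delta_\ell+\vartheta\big),$$

with $\vartheta$ independent of $\ell$. If a link that is not tight gains probability, then so does every tight link. So the total probability of the links that are not tight cannot increase.

By Lemma 7.1, there are arbitrarily late stages at which $\beta$ is arbitrarily small. At such a stage we also have $\beta\le\delta$ in the preceding $B$ stages, since the steps tend to zero. By induction, $\beta$ is nonincreasing from then on, and so it tends to zero. □

**Proof of Theorem 4.1:** **(i)** By Lemma 8.1, every limit point of $q_j$ uses only tight links. It is therefore acyclic, and the map $q\mapsto f(q)$ is continuous at it. By Lemma 7.2 its link flows are $f^\ast$. By Section 5.2 it is a Wardrop equilibrium.

**(ii)** By Lemmas 5.5, 7.2 and 8.1, the stationary admission rates, link flows, delays and backlog converge to the stated values. The stationary rate at which packets join links that are not tight tends to zero.

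The errors in Lemma 6.3 over the first $J$ stages total $J^{10/3+o(1)}$. An incomplete stage contributes at most $J^{3+o(1)}$. The elapsed time is of order $J^4$, so the time averages have the same limits. A packet that visits a node twice must use a link that is not tight, which gives the last assertion.

**(iii)** Consider a late stage $j$ with $U_j\le\Psi^\ast+1$. This condition is determined at the start of the stage, and by Lemma 7.2 it holds for all large $j$. Let $\theta$ be as in Lemma 5.5.

The empty state has stationary probability $I(0)e^{-U_j}$, which is bounded below. Since $\pi(n+1_b)\approx\pi(n)$, a state $x$ with $|x|$ packets satisfies

$$\pi(x)\ge\exp\big(-O((1+|x|)\log\log j)\big).$$

The transition rate is bounded, so a stationary copy of the chain reaches backlog $n$ during the stage with probability $O(j^3\theta^{-n})$. Starting from $x$, the probability is at most $1/\pi(x)$ times this. Hence, except with probability $j^{-2}$, the backlog throughout the stage is

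$$O\big((1+|x|)\log\log j+\log j\big). \tag{14}$$

If the stage is longer than $\tau$, Lemmas 5.5 and 6.2 show that its final backlog is $O(\log j)$, except with probability $j^{-2}$. By the Borel-Cantelli lemma, both statements hold for all large $j$.

Every late stage is preceded, within $B$ stages, by a stage longer than $\tau$. Iterating (14) bounds the backlog during stage $j$ by $O\big(\log j\,(\log\log j)^B\big)$. The windows are of order $\log^2j$. So from some time on no window is full, and no packet is refused. □

# 9 Concluding remarks

Whether Wardrop routing wastes capacity depends on the scheduler. Under MaxWeight it can lose an arbitrarily large factor. Under the barrier scheduler, in the Markovian model considered here, it loses none, and the nodes can learn the equilibrium from time stamps.

Several restrictions remain. The scheduler is centralized, and it requires sampling from a log-concave law and solving maximum weight problems. Acknowledgments are idealized. Theorem 4.1 is asymptotic, and the constants in its proof may grow quickly with the size of the network. With common buffers we prove only that the fraction of refused packets vanishes.

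Finally, Borkar and Kumar ask for an algorithm under which no packet ever revisits a node. Our equilibria have this property, as does the algorithm when the permitted links are acyclic. On general graphs, a vanishing fraction of packets may still loop while the nodes probe.
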